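# The Agenda Problem in Decentralized Field Service Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that outsources service tasks by sequential auctions must decide how to cluster and order them. It knows where its own tasks are, but not the contractors' commitments or spare capacities. We ask how much efficiency such a blind agenda can guarantee. The setting has metric travel costs, equal service times and negligible travel times, and the cost consists of travel and overtime.

We show that the agenda of Avraham, Raviv and Khmelnitsky can lose a factor exponential in the number of auctions. A uniformly random order of $N$ tasks can lose a factor of $\exp(\Omega((N/\log N)^{1/3}))$. We then construct a deterministic order from the distances between the tasks and the number $K$ of contractors alone. When bids equal marginal costs, its cost is at most $7NK^{1.585}$ times that of a central planner. Without an overtime premium the factor is $17K^{2.585}$, whatever the number of tasks.

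The linear dependence on $N$ is optimal for clusters of bounded size. A polynomial loss remains unavoidable for deterministic agendas even with clusters of $N/8$ tasks. The upper bounds extend, with a larger exponent, to bids inflated by a known bounded factor.

## 1. Introduction

Avraham et al. (2017) introduce the Decentralized Field Service Routing Problem (DFSRP). A company allocates tasks to contractors who are privately committed to other clients. The main mechanism, SBPCA, partitions the tasks into clusters of at most $n_{max}$ and sells the clusters in successive VCG auctions. We call the ordered partition an *agenda*.

The authors stress the importance of the agenda and build one by a geographical heuristic. Their approximation result assumes that travel is free, so it does not distinguish between agendas. We ask whether the map of the company's own tasks suffices to choose an agenda that is safe against every configuration of contractors.

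Lagoudakis et al. (2005) prove constant-factor guarantees for the total travel cost of sequential routing auctions. Their bidders have unlimited capacity and compete for all remaining tasks in each round. Koenig et al. (2007) study bundle bids, and evaluate them under capacity constraints by experiment.

When each contractor can take only one task, the auction is the greedy algorithm for metric matching, also called serial dictatorship. Kalyanasundaram and Pruhs (1993) show that its worst-case ratio is $2^N-1$. Caragiannis et al. (2016) show that a random order has expected ratio at most $N$. Charikar et al. (2026) prove that this is nearly tight. They also show that $2^N-1$ cannot be improved by a deterministic, truthful, Pareto optimal mechanism that sees only rankings.

Better ratios are available with more information about the contractors. Charikar et al. (2026) obtain a sublinear ratio by using every task's ranking of them. Anshelevich and Zhu (2021) obtain a ratio of 3 when the distances between contractors are also known. Caragiannis and Rathi (2022) optimize the order of a serial dictatorship by querying values. An agenda is fixed without any such information.

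The closest technique is the cluster merging of Anari et al. (2023), in the size-based form of Hastings and Ramakrishnan (2025). The latter obtain the exponent $\log_2 3$ for bottleneck matching from rankings, and we use the same recurrence. Their algorithm assigns the servers itself. Here the auction makes the assignments, so a single order must control it at every possible scale of the optimal cost.

We know of no earlier polynomial guarantee for a blind agenda with capacitated routes, or for a deterministic blind order in matching. In the model of Section 2, our contributions are:

1. An agenda with a polynomial ratio for arbitrary depots, pre-committed tasks and capacities (Proposition 1). For single-task contractors bidding their costs, the ratio is $O(N^{\log_2 3}\log^2N)$ (Proposition 2).
2. Superpolynomial lower bounds for the original agenda and for a random order (Propositions 3 and 4). In particular, the linear guarantee for random orders fails once contractors drive routes.
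3. Polynomial lower bounds for all deterministic agendas (Proposition 5). The optimal exponent in $K$ is not determined.

Section 2 gives the model, Section 3 the agenda and its analysis, and Section 4 the lower bounds. Section 5 lists open questions.

## 2. Problem Definition

### 2.1 Problem setting

There are $N$ company tasks and $K$ contractors. The travel cost $c(\cdot,\cdot)$ is symmetric and satisfies the triangle inequality. Locations may coincide. Contractor $k$ has a depot $o_k$ and pre-committed tasks of total duration $h_k$. Every company task takes time $s$.

As in the approximation result of Avraham et al., travel times are zero, but we retain the travel costs. The regular wage bill is then the same for all allocations, and we omit it. The cost to contractor $k$ of holding a set $S$ of company tasks is

$$C_k(S)=\tau_k(S)+\varphi_k(|S|).$$

Here $\tau_k(S)$ is the cost of a cheapest tour through the depot, the pre-committed tasks and $S$. With overtime premium $f_2$, regular day $L$ and maximal day $\hat L$,

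$$\varphi_k(j)=\begin{cases}f_2\,(h_k+js-L)^+ & \text{if } h_k+js\le \hat L,\\ \infty&\text{otherwise.}\end{cases}$$

The *capacity* of $k$ is the largest $j$ with $\varphi_k(j)<\infty$. Any capacities can be realized by placing pre-committed tasks at the depots. We assume that a feasible allocation exists, so the auctions never run out of capacity.

A *single-task contractor* has capacity one, no overtime premium and no commitments away from its depot. Its cost for task $v$ is $2c(o_k,v)$.

An agenda may depend on $K$ and on the distances between company tasks. In each auction, contractors bid their marginal costs given their earlier winnings, and an allocation with the least total bid is chosen. We also allow a *markup* $\alpha\ge1$, known to the company: each bid may lie anywhere between the marginal cost and $\alpha$ times that cost.

### 2.2 Performance measure

Let $Z$ be the total cost after the last auction. Fix an optimal central allocation $(S_k^*)$, and let $Z^*$ be its cost. We measure the price of decentralization by $Z/Z^*$. The task exchanges that Avraham et al. allow after the auctions are not considered.

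Write $\Delta=\max_k C_k(S_k^*)$. Both $\Delta$ and the initial cost $\sum_k C_k(\emptyset)$ are at most $Z^*$.

## 3. The Solution Mechanism

A task may take a contractor that a later task needs. The later task must then look farther away, and the process can repeat at growing distances. Our agenda interrupts such cascades by selling small groups of tasks before the large groups near them.

### 3.1 Constructing the agenda

Put $p=\log_2(\alpha+2)$ and $n=\min\{N,K\}$.

**Step 1 – Selecting centers.** Choose $n$ tasks as centers by the farthest-first rule of Gonzalez (1985). The first is arbitrary, and each subsequent one is an unchosen task farthest from those already chosen. Every center starts a *cell*. Every other task joins the cell of a nearest center.

**Step 2 – Clustering.** For disjoint sets $X,Y$ of centers, let $c(X,Y)$ be the least distance between them, and let

$$\theta(X,Y)=\frac{c(X,Y)}{\min\{|X|,|Y|\}^p}.$$

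Start with the partition $Q_0$ of the centers into singletons. In round $j$, let $\delta_j$ be the least value of $\theta$ over pairs of groups in $Q_{j-1}$. Merge two groups with $\theta\le\delta_j$, recompute $\theta$, and repeat until no such pair remains. Call the result $Q_j$. Stop when one group is left. The thresholds $\delta_j$ are strictly increasing.

**Step 3 – Ordering.** The list of a singleton is its only center. Each group of $Q_j$ is a union of groups of $Q_{j-1}$. Form its list by concatenating their lists in nondecreasing order of size. In the final list, replace each center by the tasks of its cell, in any order. Auction the tasks one at a time.

The construction takes polynomial time.

**Illustrative example.** Tasks lie on a line at 8, 12, 18 and 27. Single-task contractors lie at 0, 12, 18 and 27, so $Z^*=16$. Selling from left to right costs $2(4+6+9+27)=92$. Step 2 merges 8 with 12, then adds 18, and then 27. Step 3 may output 27, 18, 8, 12, which costs 32.

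For $\delta\ge0$, let $P(\delta)=Q_i$, where $i$ is the number of thresholds not exceeding $\delta$. Let $W(X)$ be the length of a minimum spanning tree of $X$. It bounds the diameter of $X$.

**Property 1.** *For every $\delta\ge 0$:*

*(a) Each group of $P(\delta)$ is consecutive in the list.*

*(b) Each $X\in P(\delta)$ satisfies $\alpha W(X)\le\delta(|X|^p-1)$.*

*(c) If $X,Y\in P(\delta)$ and $X$ precedes $Y$, then $c(X,Y)>\delta|X|^p$.*

**Proof.** Part (a) follows from Step 3.

Part (b) holds for singletons. A merger of groups of sizes $a\le b$ joins their trees by an edge of length at most $\delta a^p$. It therefore suffices that

$$(\alpha+1)a^p+b^p\le(a+b)^p.$$

This is an equality at $b=a$, and $(a+b)^p-b^p$ increases with $b$.

For (c), let $P(\delta)=Q_i$. Let $j\ge i$ be the last index for which $X$ and $Y$ lie in different groups $X'\supseteq X$ and $Y'\supseteq Y$ of $Q_j$. These groups are united in round $j+1$ with $X'$ placed earlier, so $|X'|\le|Y'|$. Since $\delta_{j+1}>\delta$,

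$$c(X,Y)\ge c(X',Y')\ge\delta_{j+1}|X'|^p>\delta|X|^p.\qquad\blacksquare$$

The same list works for all $\delta$. The analysis can therefore choose $\delta$ using the contractors' private data.

### 3.2 An approximation property of the agenda

**Proposition 1.** *For all contractor data, all bids with markup $\alpha$ and all ways of breaking ties,*

$$Z\le(3\alpha+4)\,N\,n^p\,Z^*.$$

*If $f_2=0$, then also $Z\le(6\alpha+11)\,n^{p+1}Z^*$.*

**Proof.** We first show that every task is within $\Delta/2$ of its center. This is clear if $N\le K$. Otherwise, let $\rho$ be the largest distance from a non-center to its center. That task and the $K$ centers are pairwise at least $\rho$ apart. Two of them share an optimal route, so $2\rho\le\Delta$.

Set $\delta=(3\alpha+4)\Delta/2$. For $X\in P(\delta)$, let $\bar X$ be the union of its cells. Two tasks on the same optimal route have centers within $3\Delta/2\le\delta$ of each other. By Property 1(c), each nonempty $S_k^*$ lies in a single $\bar X$. We then say that $k$ *belongs to* $X$.

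We claim that no task is won by a contractor belonging to a later group. Assume this holds until the auction of $v\in\bar X$.

The contractors belonging to $X$ hold only tasks of $\bar X$, and fewer than $|\bar X|$ in total. Hence one of them, $k$, holds fewer than $|S_k^*|$ tasks. Take $u\in S_k^*$. The marginal cost of $v$ to $k$ is at most

$$2c(o_k,v)+\varphi_k(|S_k^*|)\le 2c(u,v)+C_k(S_k^*)\le 2W(X)+3\Delta. \tag{1}$$

By Property 1(b), the winner's true marginal cost is therefore at most

$$\alpha\,(2W(X)+3\Delta)\le 2\delta|X|^p-4\Delta. \tag{2}$$

Now let $k'$ belong to a later group $Y$. It holds no company task yet. Its depot is within $\Delta/2$ of a task of $\bar Y$, so $c(o_{k'},v)\ge c(X,Y)-3\Delta/2$. Its marginal cost is at least

$$\tau_{k'}(\{v\})-\tau_{k'}(\emptyset)\ge 2c(o_{k'},v)-\Delta\ge 2c(X,Y)-4\Delta.$$

By Property 1(c), this exceeds (2). Thus $k'$ does not win, and the claim follows by induction.

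Inequality (2) now holds in every auction. Summing gives

$$Z\le Z^*+N\big((3\alpha+4)n^p-4\big)\Delta\le(3\alpha+4)Nn^pZ^*.$$

Suppose next that $f_2=0$. Let $K_X$ be the number of contractors belonging to $X$, so that $\sum_XK_X\le n$. Double a minimum spanning tree of $X$. Attach the optimal route of each of these contractors by a round trip between one of its tasks and that task's center. This gives a closed walk through $\bar X$ of length at most $2W(X)+2\Delta K_X$.

Consider any contractor. The first task it wins in $\bar X$ adds at most $2\delta|X|^p$ to its cost. All its further tasks in $\bar X$ can be served by splicing in the closed walk at that task. Its total increase is thus at most

$$\sum_X\big(2\delta|X|^p+2W(X)+2\Delta K_X\big)\le4\delta n^p+2\Delta n\le(6\alpha+10)n^p\Delta.$$

At most $n$ contractors win anything, which gives the second bound. ∎

The company may also cut each cell into clusters of at most $n_{max}$ tasks. Applying (1) to the tasks of a cluster in turn gives an allocation of cost at most $n_{max}(2W(X)+3\Delta)$. Proposition 1 then holds with $\alpha$ replaced by $\alpha n_{max}$, both in the construction and in the bounds.

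### 3.3 Single-task contractors

In this case we can save almost a factor of $N$, because few auctions can be expensive.

**Proposition 2.** *If all contractors are single-task contractors, then for all bids with markup $\alpha$ and all ways of breaking ties,*

$$Z\le\alpha^2N^p\big(1+\lceil\log_2N\rceil(1+10p\ln N)\big)Z^*.$$

**Proof.** Here $K\ge N$, so every task is a center. By Proposition 1 we may assume $Z^*>0$. Let $w(u)$ be the distance from $u$ to its optimal contractor, and put $\Lambda=\alpha\sum_uw(u)=\alpha Z^*/2$. Let $g(v)$ be the distance from $v$ to the nearest free contractor when $v$ is offered. Then $Z\le2\alpha\sum_vg(v)$.

*Budgets.* For each unsold task $u$ we maintain a set $R(u)$ and a free contractor, called its *reserve*. Initially $R(u)=\{u\}$ and the reserve is the optimal contractor of $u$.

If $v$ is won by the reserve of another unsold task $u$, add $R(v)$ to $R(u)$ and give $u$ the reserve of $v$. Otherwise discard $R(v)$. Throughout the process:

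- the sets are disjoint and the reserves are distinct;
- all members of $R(u)$ other than $u$ have been sold;
- the reserve of $u$ is the optimal contractor of a member of $R(u)$.

Define the budget $b(u)=\alpha\sum_{x\in R(u)}w(x)$. The budgets of the unsold tasks sum to at most $\Lambda$. We claim that

$$b(u)\le\delta\quad\Longrightarrow\quad R(u)\text{ lies in one group of }P(\delta). \tag{3}$$

This holds initially. Consider a merger with $b(u)+b(v)\le\delta$. By induction, $R(v)\subseteq X$ and $R(u)\subseteq Y$ for groups $X,Y$ of $P(\delta)$. Suppose $X\ne Y$, so that $X$ precedes $Y$. The winner is at distance at least $c(X,Y)-b(u)$ from $v$. The reserve of $v$ is at distance at most $W(X)+b(v)/\alpha$. Hence

$$c(X,Y)\le\alpha W(X)+b(v)+b(u)\le\delta|X|^p,$$

contrary to Property 1(c). This proves (3).

*Classes.* Call $v$ *covered at* $\delta$ if, when $v$ is offered, its group $X\in P(\delta)$ contains an unsold task $u$ with $b(u)\le\delta$. We allow $u=v$. By (3), the reserve of $u$ then gives

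$$g(v)\le W(X)+\delta\le\delta|X|^p. \tag{4}$$

Every task is covered at $\Lambda$. Let $J=\lceil\log_2N\rceil$. By (4), the tasks covered at $\Lambda2^{-J}$ contribute at most $\Lambda N^p$ to $\sum_v g(v)$. Every other task is covered at some $\delta=\Lambda2^{-i}$ with $0\le i<J$, but not at $\delta/2$. Assign it to one such class $\delta$.

*Counting.* Fix a class $\delta$, a group $X\in P(\delta)$ and a number $r\in[\delta,\delta|X|^p]$. We count the tasks of this class in $X$ that have $g>r$.

Cutting a closed walk around a minimum spanning tree partitions $X$ into at most $1+4W(X)/r\le5\delta|X|^p/r$ pieces of diameter at most $r/2$. Let $v$ be the first counted task in a piece. When $v$ is offered, every unsold task $u$ of the piece has $b(u)>\delta/2$:

- If $u$ and $v$ share a group of $P(\delta/2)$, this holds because $v$ is not covered at $\delta/2$.
- Otherwise the group of $u$ in $P(\delta/2)$ is entirely unsold. If $b(u)\le\delta/2$, then (3) forces $R(u)=\{u\}$. The reserve of $u$ is then within $\delta/2+r/2\le r$ of $v$, contradicting $g(v)>r$.

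Each piece therefore contains at most $2\Lambda/\delta$ counted tasks, and $X$ contains at most $10\Lambda|X|^p/r$. By (4), the contribution of this class within $X$ is at most

$$\delta|X|+\int_\delta^{\delta|X|^p}\frac{10\Lambda|X|^p}{r}\,dr\le\Lambda|X|^p(1+10p\ln N).$$

Summing over the groups and the $J$ classes completes the proof. ∎

## 4. Worst-Case Instances

Unless stated otherwise, $\alpha=1$, $f_2=0$, and pre-committed tasks lie at the depots. On a line, a contractor then pays twice the length of the smallest interval containing its depot and its tasks. Put $x_i=(3/2)^i$.

### 4.1 The original agenda

Avraham et al. repeatedly merge the two closest clusters of joint size at most $n_{max}$, until $\overline K$ clusters remain. They sell the most isolated cluster first and always continue with the nearest unsold one. This rule can be steered into the classical cascade of Kalyanasundaram and Pruhs.

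**Proposition 3.** *For every $n_{max}$ and every $\overline K\ge3$, there is an instance on a line with $N=\overline Kn_{max}$ tasks on which this agenda gives $Z/Z^*\ge(3/2)^{\overline K-2}$.*

**Proof.** Let $T=\overline K-2$. Place $n_{max}$ tasks at each of $-x_T,x_0,x_1,\dots,x_T$. Place $n_{max}$ single-task contractors at each of $-x_T,0,x_1,\dots,x_T$. Then $Z^*\le2n_{max}$.

The clusters are the task locations, and they are sold from left to right. The first takes its local contractors. For $i<T$, the cluster at $x_i$ takes those at $x_{i+1}$, since $x_{i+1}-x_i<x_i$. The last cluster is served from 0 at cost $2n_{max}x_T$. ∎

### 4.2 A random agenda

In matching, a random order tends to break this cascade. Routes restore it. Once a contractor has been drawn to a distant location, further tasks there cost it nothing and quickly exhaust its capacity.

**Proposition 4.** *There are instances on a line, with $N\to\infty$, on which selling the tasks one at a time in uniformly random order gives*

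$$Z/Z^*\ge\exp\!\big(\Omega((N/\log N)^{1/3})\big)$$

*with probability tending to one.*

**Proof.** For an integer $T\ge1$, let $h=T+1$, $q=\lceil8h^2\ln h\rceil$ and $M=4hq$. For $j=1,\dots,T$, place $q$ tasks at $x_j$, together with contractor $j$ of capacity $q$. Place $M$ tasks at $x_0$ and $M$ single-task contractors at 0. Then $Z^*\le2M$ and $N=\Theta(T^3\log T)$.

Generate the order by independent uniform times in $[0,1]$. Divide this interval into $h$ equal windows. Divide the first half of each window into $h$ equal slots. Consider the event that

- every slot contains a task from every location $x_0,\dots,x_T$, and
- the second half of every window contains at least $q$ tasks from $x_0$.

The second count is binomial with mean $2q$. By the union and Chernoff bounds, the event fails with probability at most $h^3e^{-q/(2h^2)}+he^{-q/4}=o(1)$. Assume that it occurs.

We show by induction that contractors $1,\dots,j$ are full at the end of window $j$, for $j\le T$. Suppose that contractors $1,\dots,j-1$ are full at its start, but contractor $j$ is not full at its end.

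Up to the end of this window, no contractor $j'>j$ wins a task at any $x_i$ with $i\le j$. On the first such occasion it would bid at least $2(x_{j+1}-x_i)$, whereas $j$ bids at most $2(x_j-x_i)$. During window $j$, these tasks therefore go to $j$ or to a contractor at 0, who bids $2x_i$.

If the interval of $j$ contains $x_{i+1}$, its bid at $x_i$ is at most $2(x_{i+1}-x_i)=x_i$, and it wins. Hence its interval contains $x_{j-1}$ after the first slot, $x_{j-2}$ after the second, and $x_0$ after slot $j$. It then bids zero for tasks at $x_0$ and wins $q$ of them in the second half of the window. This fills it, a contradiction.

In the last window, a task at $x_T$ must be served from 0. Thus $Z/Z^*\ge(3/2)^T/M$. ∎

### 4.3 Arbitrary agendas

**Proposition 5.** *In each case below there is a set of $N$ tasks such that every deterministic agenda of the stated kind suffers the stated ratio for some contractors.*

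*(a) With an overtime premium, $K=2$ and clusters of at most $n_{max}$ tasks: $Z/Z^*\ge N/(2n_{max})$.*

*(b) With $N=8t^2$ for an integer $t\ge2$, and clusters of at most $N/8$ tasks: $Z/Z^*\ge t/4$.*

*(c) With $K=N$ single-task contractors, one task per auction and adverse tie-breaking: $Z/Z^*\ge N$. If $N$ is a power of two and adverse bids with markup $\alpha$ are allowed: $Z/Z^*\ge N^{\log_2\alpha}$.*

Part (a) is a rent-or-buy example. Part (c) adapts the familiar uniform and binary-tree instances for metric matching (Kalyanasundaram and Pruhs, 1993; Anari et al., 2023).

**Proof.** (a) Place all tasks at the depot of contractor 1, who pays one unit of overtime for each. Contractor 2 is at distance $n_{max}$ and can serve all tasks in regular time. Both have capacity at least $N$. Contractor 1 wins every cluster, so $Z=N$, while $Z^*\le2n_{max}$.

(b) Let $m=t^2$. Place $4m$ tasks at each of two points $A,B$ at distance one on a line. Take the shortest prefix of the agenda containing at least $2m$ tasks from one point, say $A$. It contains at most $3m$ tasks from $B$. Call a cluster *early* if fewer than $m$ tasks from $A$ precede it. We use $8m$ single-task contractors and one large contractor of capacity $4m$.

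Suppose first that every early cluster has at most $t$ tasks from $A$. Put the single-task contractors at $B$. Put the large one at distance $t+1$ from $A$, on the side away from $B$. It wins nothing in the early clusters. Hence $Z\ge2m$, while $Z^*\le2(t+1)$.

Otherwise some early cluster $\Gamma$ has more than $t$ tasks from $A$. Put the large contractor at $B$. Put the others at distance $1/t$ from $A$, on the side away from $B$. Then $Z^*\le8t$.

Assume that the large contractor wins fewer than $m$ tasks from $A$. It then has spare capacity throughout the prefix. Its route visits $A$ once $\Gamma$ is sold. If it did not, transferring $t+1\le m$ of that cluster's tasks at $A$ to it would cost 2 and save more than 2.

Further tasks at $A$ cost it nothing. It therefore wins all tasks at $A$ from $\Gamma$ to the end of the prefix. There are more than $m$ of these, a contradiction. So it wins at least $m$ tasks from $A$. At least $m$ tasks from $B$ then go to the other contractors, and $Z\ge2m$. In both cases the ratio is at least $t/4$.

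(c) Let the tasks be pairwise at distance one, sold in the order $v_1,\dots,v_N$. Put contractors at $v_2,\dots,v_N$, and one more at distance one from all tasks. Break ties so that $v_i$ takes the contractor at $v_{i+1}$ for $i<N$. Then $Z=2N$ and $Z^*=2$.

For the second bound, let the tasks be the leaves of a complete binary tree of height $H=\log_2N$. Two leaves whose lowest common ancestor has height $j$ are at distance $\alpha^j$. Let $X_H$ be the whole tree. Recursively, let $v_j$ be the last task sold in $X_j$, and let $X_{j-1}$ be the child subtree of $X_j$ that does not contain $v_j$.

Put a contractor at every task except $v_0$. Attach one more to $v_0$ by an edge of length one. Then $Z^*\le2$.

Tasks other than $v_0,\dots,v_H$ take their local contractors. We show inductively that, for $j<H$, task $v_j$ can take the contractor at $v_{j+1}$. When $v_j$ is offered, all contractors at the leaves of $X_j$ are taken, so every free contractor is at distance at least $\alpha^j$. The one at $v_{j+1}$ is at distance $\alpha^{j+1}$. It is a lowest bidder if it bids its cost and the others apply the full markup.

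Finally, $v_H$ takes the attached contractor at a cost exceeding $2\alpha^H=2N^{\log_2\alpha}$. ∎

## 5. Conclusions and future research

In the model studied here, the choice of agenda separates an exponential price of decentralization from a polynomial one. A polynomial guarantee needs only the company's own map and the number of contractors. Neither the nearest-neighbor rule nor a random order provides one. The instances that defeat them have widely varying distances, so they do not conflict with the good results of Avraham et al. on uniformly scattered tasks.

For fixed $K\ge2$, fixed cluster size and a positive overtime premium, the best ratio is $\Theta(N)$. Other exponents remain open. For single-task contractors and one task per auction, the best deterministic exponent of $N$ lies between $\max\{1,\log_2\alpha\}$ and $\log_2(\alpha+2)$. These bounds converge as the markup grows, but at $\alpha=1$ they leave the interval $[1,\log_23]$.

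Unequal service times and positive travel times raise a further difficulty, because the auctions may then strand a task in a feasible instance. It would also be useful to know how much the subsequent task exchanges improve these guarantees.
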